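\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp Sensor Counts for Non-interactive Locally Private\\ Heat Source Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gilbert and McMillan asked for algorithms that make each heat sensor's reading differentially private while allowing the sources to be recovered in the Earth Mover Distance. We determine how many sensors this takes on the unit interval at a fixed diffusion time. With exact readings, and privacy imposed on each sensor separately, recovering $k$ sources to error $r$ takes $m=\Theta(\epsilon^{-2}\min\{k,1/r\}^2\log(1/r))$ sensors. The upper bound uses one bit per sensor and is exponentially smaller than the number that Gaussian noise needs. The lower bound exceeds the metric entropy of the sources by a factor $\Omega(\min\{k,1/r\})$. It covers all non-interactive randomisers when $r$ is small compared with the privacy parameters and $\delta\le 1/(100m)$. It assumes that each sensor may be displaced by up to half a grid spacing and does not know the others' displacements. Under the same assumption, and with $m\le r^{-5}$, even interactive protocols with no privacy must communicate $\Omega(\min\{k,1/r\}^2\log(1/r))$ bits.
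\end{abstract}

\section{Introduction}

Touch a metal bar at a few points with a soldering iron, wait, and then read a row of thermometers along it. The heat has merged into one smooth hump. The readings still determine the points that were touched, but that information has sunk into their distant decimal digits. Gilbert and McMillan \cite{GM} proposed to turn this effect into privacy, under the name \emph{computational cloaking}. Each thermometer adds Gaussian noise, the distant digits are lost, and only the rough position of the sources survives.

A private sensor need not add noise, however. It can spend its privacy budget on the distant digits themselves. We show that doing so reduces the number of sensors exponentially. Our main result is a matching lower bound, which shows that ill-conditioning still has a price. To find $k$ sources, the sensors must send about $k$ times as much information as it takes to write the answer down.

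\subsection{Source Localization}

Fix a diffusion time $T>0$ and let $g(x)=(4\pi T)^{-1/2}e^{-x^2/4T}$. A \emph{source} is a probability measure $f$ on $[0,1]$ with at most $k$ atoms. We allow $k=\infty$, meaning any probability measure, and we assume no separation between atoms. A sensor at position $s$ reads
\[
y_f(s)=\int g(s-x)\,df(x).
\]
We measure error by the Earth Mover Distance (EMD). On the line this is the $L^1$ distance between distribution functions, and it equals the supremum of $\int\phi\,d(f-f')$ over $1$-Lipschitz $\phi$.

A \emph{placement} of $m$ sensors is a choice of positions
\[
s_i\in I_i=\Big[\frac{i-1/2}{m},\frac im\Big],\qquad i=1,\dots,m.
\]
The grid $s_i=i/m$ of \cite{GM} is one placement. Throughout, $c$, $C$ and $r_0$ are positive constants that depend only on $T$, and $c,C$ may change from line to line. The target error satisfies $0<r\le r_0$, and we write
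\[
\kappa=\min\{k,1/r\},\qquad L=\kappa\log(1/r).
\]
We have not optimised constants, and ours are far from practical.

\subsection{Differential Privacy}

Sensor $i$ sends one message $\mathcal A_i(s_i,y_f(s_i))$, where $\mathcal A_i$ is a randomised algorithm. The following is the privacy requirement in the design problem of \cite[Section 1.3]{GM}. We always take $0<\epsilon\le1$.

\begin{defn}\label{def:priv}
The randomisers are $(\epsilon,\delta)$-\emph{private at radius} $\alpha$ if, for every $i$, every $s\in I_i$, all sources with $\EMD(f,f')\le\alpha$ and every event $E$,
\[
\mathbb P\big(\mathcal A_i(s,y_f(s))\in E\big)\le e^\epsilon\,\mathbb P\big(\mathcal A_i(s,y_{f'}(s))\in E\big)+\delta .
\]
\end{defn}

Public coins are allowed, provided that this holds for each of their values.

The definition constrains each message separately. The Gaussian mechanism in \cite{GM} is calibrated to a stronger guarantee, privacy of all the messages jointly. Our algorithms do not give joint privacy, and no algorithm with error well below $\alpha$ can. Our results therefore also say how many sensors can report before Definition~\ref{def:priv} stops guaranteeing that the sources stay hidden.

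\subsection{The Design Problem and Its Solution}

A \emph{scheme} consists of the randomisers and a recovery algorithm $R$, which sees all positions and all messages and outputs a probability measure $\hat f$. It is $r$-\emph{accurate} if $\EMD(f,\hat f)\le r$ with probability at least $9/10$, for every source and every placement. Each sensor knows its own position exactly, but knows only the intervals $I_j$ of the others.

We show that the least $m$ for which a private $r$-accurate scheme exists is
\[
\Theta\big(\epsilon^{-2}\kappa^2\log(1/r)\big),
\]
when $r\le\min\{\epsilon,\alpha^2,r_0\}$ and $\delta\le1/(100m)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Table~\ref{tab} restates this in terms of the error. For sources on a finite grid, recovery by linear programming costs a further factor $O(\log(1/r)\log L)$ (Theorem~\ref{thm:lp}).

A source can be described to accuracy $r$ with $O(L)$ bits, so counting arguments based on the entropy of the sources stop at $L/\epsilon^2$ sensors. The true answer is $\kappa L/\epsilon^2$. The extra factor is not caused by privacy. For $m\le r^{-5}$, sensors that interact freely and have no privacy constraint still need $\Omega(\kappa L)$ bits in total (Theorem~\ref{thm:comm}).

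\begin{table}[h]
\caption{Error as $m\to\infty$, with $T$, $\alpha$, $\epsilon$ and the Gaussian noise level fixed, and $\delta=0$ in the last column.}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Sources & Gaussian noise & Best private scheme\\
\hline
$k$ fixed & at least $m^{-O(1/k)}$ & $\exp(-\Theta(\epsilon^2m/k^2))$\\
$k=\infty$ & $\Omega(\log\log m/\log m)$ & $\Theta\big(\sqrt{\log m/(\epsilon^2m)}\big)$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Building on \cite{LOT}, Gilbert and McMillan bound the EMD error of Basis Pursuit Denoising for separated sources. They also prove a lower bound of order $\min\{1,T^{1.5}\sigma/\sqrt m\}$ for Gaussian noise of level $\sigma$. Stability under additive noise has since been studied with separation \cite{BF} and for nonnegative sources \cite{ETTTT}. For the related problem of learning a mixture from $m$ samples, the optimal rates are $m^{-1/(4k-2)}$ for fixed $k$ and $\log\log m/\log m$ in general \cite{HK,WY}. The Gaussian column of Table~\ref{tab} is the same phenomenon. The moment comparison in Lemma~\ref{lem:stable} follows \cite{WY} and \cite{KV}.

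Our randomiser combines randomised response \cite{W} with the periodic quantiser of Boufounos \cite{B12}, who showed that such quantisers give exponentially decaying error. Decoding one scale at a time, as in Section~\ref{sec:lp}, also goes back to him \cite{B11}. G\"unt\"urk and Li \cite{GL} obtain exponential accuracy for separated spikes by noise shaping, which couples the measurements. Their lower bounds concern rounding to a fixed alphabet. Ours allow arbitrary randomisers.

General lower bounds for local privacy, such as those of \cite{DR}, concern independent samples. Here the readings are noiseless and all depend on one secret. The closest idea that we know is the local leakage resilience of Shamir's secret sharing scheme \cite{BDIR}, in particular with random evaluation points \cite{MNPSW}. That work is over finite fields, but it suggested our use of a random polynomial as a mask. To our knowledge, neither of the lower bounds in Theorems~\ref{thm:lower} and~\ref{thm:comm} was known.

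\section{Private Measurements and Ill-conditioning}

\subsection{The Precision That Recovery Needs}

We first show that about $L$ digits of the readings determine the source to accuracy $r$.

\begin{lem}\label{lem:stable}
There are constants $C_1,C_2$ such that the following holds with $J=\lceil C_1L\rceil$ and $\theta=e^{-C_2J}$. Let $f$ be a source and let $f'$ be any probability measure on $[0,1]$. If $|y_f-y_{f'}|\le\theta$ at $J$ points of $[0,1]$ with mutual distances at least $1/(16J)$, then $\EMD(f,f')\le r$.
\end{lem}

\begin{proof}
Let $w(x)=e^{-x^2/4T}$ and $\mu=w\cdot(f-f')$. Since
\begin{equation}\label{eq:factor}
g(s-x)=g(s)\,w(x)\,e^{sx/2T},
\end{equation}
the entire function $H(z)=\int e^{zx/2T}d\mu(x)$ equals $(y_f-y_{f'})/g$ on the real line. Interpolate $H$ at the $J$ points. On the unit disc, the absolute values of the Lagrange basis polynomials sum to at most $(64J)^{J-1}/(J-1)!\le C^J$. The remainder is at most $2^J\sup|H^{(J)}|/J!\le C^J/J!$. Hence $|H|\le C^J(\theta+1/J!)\le e^{-J}$ on the disc, for large $C_1,C_2$. Cauchy's estimate gives
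\begin{equation}\label{eq:moments}
\Big|\int x^j d\mu\Big|\le j!\,(2T)^je^{-J}\qquad(j\ge0).
\end{equation}

Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then $\int\phi\,d(f-f')=\int\chi\,d\mu$, where $\chi=\phi/w$ is $C$-Lipschitz and bounded by $C$ on $[0,1]$.

Suppose $k\ge1/r$. Jackson's theorem gives a polynomial of degree at most $C/r$ within $r/4$ of $\chi$. It is bounded on $[0,1]$, so its coefficients have absolute sum at most $C^{1/r}$.

Suppose instead that $k<1/r$. Extend $\chi$ by constants and convolve it with a Gaussian of width $\lambda=cr$. The result $\bar\chi$ is within $r/4$ of $\chi$ and satisfies $|\bar\chi^{(j)}|/j!\le C\lambda^{-j}$. Let $N$ be a monic polynomial of degree $k$ with roots in $[0,1]$ that vanishes on the atoms of $f$. Let $P$ be the Hermite interpolant of $\bar\chi$ at the roots of $N^2$. By Newton's formula its coefficients have absolute sum at most $C(2/\lambda)^{2k}$, and $|\bar\chi-P|\le C\lambda^{-2k}N^2$. Since $N$ vanishes on the support of $f$,
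\[
\Big|\int(\bar\chi-P)\,d\mu\Big|\le C\lambda^{-2k}\int N^2w\,df'=C\lambda^{-2k}\Big|\int N^2d\mu\Big| .
\]
The coefficients of $N^2$ have absolute sum at most $4^k$.

In both cases,
\[
\Big|\int\chi\,d\mu\Big|\le \frac r2+r^{-C\kappa}\max_{j\le C\kappa}\Big|\int x^jd\mu\Big| ,
\]
with $C$ independent of $C_1$. By \eqref{eq:moments} and $\kappa\le1/r$, this is at most $r$ when $C_1$ is large.
\end{proof}

We keep the notation $J$ and $\theta$ from now on.

\subsection{The Private Algorithm}

Let $\tau=\tanh(\epsilon/2)$. Every sensor runs the same algorithm.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Algorithm $\mathcal A$.} Input: a reading $y$.\\
Draw $\omega\sim N(0,9/\theta^2)$ and $\varphi$ uniformly from $[0,2\pi]$, using public coins.\\
Output $z\in\{-1,1\}$ with mean $\tau\cos(\omega y+\varphi)$.}}
\medskip

Each value of $z$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$, and the ratio of these is $e^\epsilon$. Thus $\mathcal A$ is $(\epsilon,0)$-private at every radius. Without public coins, the sensor can send $(\omega,\varphi)$ along with $z$.

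\section{Recovery Algorithms}

\subsection{Recovery by Correlation}

The analyst compares the bits with a finite list of candidates.

\begin{lem}\label{lem:net}
There is a set $\mathcal N$ of at most $e^{C\kappa L}$ probability measures on $[0,1]$ such that every source $f$ has some $f'\in\mathcal N$ with $\sup_s|y_f(s)-y_{f'}(s)|\le\theta/100$.
\end{lem}

\begin{proof}
If $k\le1/r$, put $k'=k$. Otherwise put $k'=\lceil C_3/r\rceil$ and use Carath\'eodory's theorem to replace $f$ by a measure with at most $k'$ atoms and the same moments of order below $k'$. Since $|g^{(j)}|\le C^j\sqrt{j!}$, Taylor's theorem shows that the readings change by at most $C^{k'}/\sqrt{k'!}$. This is below $\theta/200$ when $C_3$ is large. Now round the positions and weights to a mesh of size $c\theta/k'$, keeping total mass one. There are at most $(Ck'/\theta)^{2k'}\le e^{C\kappa L}$ outcomes.
\end{proof}

The algorithm $R$ outputs an element $f'\in\mathcal N$ that maximises
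\[
S(f')=\sum_{i=1}^m z_i\cos\big(\omega_iy_{f'}(s_i)+\varphi_i\big).
\]

\begin{thm}\label{thm:upper}
If $m\ge C\epsilon^{-2}\kappa^2\log(1/r)$, then $(\mathcal A,R)$ is $r$-accurate. The same guarantee holds for any $m$ positions in $[0,1]$ with mutual distances at least $1/(4m)$.
\end{thm}

\begin{proof}
Averaging over $z_i$, $\varphi_i$ and $\omega_i$ gives
\[
\E S(f')=\frac\tau2\sum_i\exp\Big(-\frac{9\,(y_f(s_i)-y_{f'}(s_i))^2}{2\theta^2}\Big).
\]
For the candidate supplied by Lemma~\ref{lem:net}, this is at least $0.49\tau m$.

Suppose $\EMD(f,f')>r$. Then fewer than $m/2$ sensors have $|y_f(s_i)-y_{f'}(s_i)|\le\theta$. Otherwise, taking every $\lfloor m/2J\rfloor$-th such sensor would give $J$ points that contradict Lemma~\ref{lem:stable}. Therefore $\E S(f')\le0.26\tau m$.

By Hoeffding's inequality, all the scores are within $0.1\tau m$ of their means except with probability $2|\mathcal N|e^{-\tau^2m/200}\le1/10$. On that event the maximiser is within $r$ of $f$.
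\end{proof}

The same numerical bounds hold if every reading has an error of at most $\theta/100=r^{O(\kappa)}$. Lemma~\ref{lem:signal} below shows that, for large $k$, any method needs readings of precision $r^{\Omega(\kappa)}$.

\subsection{Recovery by Linear Programming}\label{sec:lp}

Searching $\mathcal N$ takes exponential time. With a few more sensors we can decode the readings one binary digit at a time.

\begin{thm}\label{thm:lp}
Suppose the sources are supported on $\{1/n,\dots,1\}$ and $m\ge C\epsilon^{-2}L^2\log L$. Then there is an $r$-accurate scheme, $(\epsilon,0)$-private at every radius, that sends one bit per sensor using public coins. Its recovery algorithm solves $O(L)$ linear programs, each with $O(n+L)$ variables and constraints.
\end{thm}

\begin{proof}
Let $A=\lceil C_4J\rceil$ with $C_4$ large. Put $W(s)=e^{-A(s-1/2)^2}$ and $Y=Wy_f$. On $[0,1]$, the function $Y$ is within $Ce^{-A/4}$ of its periodisation $\sum_{j\in\mathbb Z} Y(\cdot+j)$. Shifting the contour by one unit in the imaginary direction bounds the $j$th Fourier coefficient of the periodisation by $Ce^{A-2\pi|j|}$. So there is a $1$-periodic trigonometric polynomial $P$ of degree at most $A$ with $|Y-P|\le Ce^{-A/4}$ on $[0,1]$.

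Let $\Delta_0$ be a constant that bounds $\|P\|_\infty$, and let $\Delta_l=2^{-l}\Delta_0$. Let $l^*\le A$ be the first index with $\Delta_{l^*}\le e^{-A/8}$. Then $|Y-P|\le\Delta_l/100$ on $[0,1]$ for all $l\le l^*$.

Divide $[0,1]$ into $700A$ equal cells. To each cell and each level $l<l^*$, assign $C\epsilon^{-2}\log A$ sensors whose intervals lie in that cell, using each sensor at most once. A sensor of level $l$ sends $z_i\in\{-1,1\}$ with mean $\tau\cos(Y(s_i)/\Delta_l+\varphi_i)$, where $\varphi_i$ is public and uniform. Privacy holds as before.

Start with $P_0=0$. Suppose the earlier levels have produced $P_l$, of degree at most $A$, with $\|P-P_l\|_\infty\le\Delta_l$. For a sensor of level $l$, the quantity
\[
-\frac2\tau\, z_i\sin\big(P_l(s_i)/\Delta_l+\varphi_i\big)
\quad\text{has mean}\quad
\sin\big((Y-P_l)(s_i)/\Delta_l\big).
\]
By Bernstein's inequality, $P-P_l$ differs from its value at the centre $x$ of the cell by at most $\Delta_l/100$. By Hoeffding's inequality, the average over the cell is therefore within $0.03$ of $\sin((P-P_l)(x)/\Delta_l)$, except with probability $1/(7000A^2)$. Clipping to $[-\sin1,\sin1]$ and applying $\arcsin$ gives $P(x)$ to within $0.06\Delta_l$.

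A linear program now finds $P_{l+1}$, of degree at most $A$, within $0.06\Delta_l$ of all these estimates. It is feasible because $P$ is a solution. Bernstein's inequality gives
\[
\|P-P_{l+1}\|_\infty\le0.12\Delta_l+\|P-P_{l+1}\|_\infty/100,
\]
so $\|P-P_{l+1}\|_\infty\le\Delta_{l+1}$. All the steps succeed with probability at least $9/10$.

On $[3/8,5/8]$ we have $W\ge e^{-A/64}$, so $P_{l^*}/W$ is within $2e^{-7A/64}\le\theta/2$ of $y_f$ there. A last linear program finds a probability vector on the grid whose readings are within $\theta/2$ of $P_{l^*}/W$ at $J$ equally spaced points of this interval. Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\section{Lower Bounds on the Unit Interval}

\begin{thm}\label{thm:lower}
Let $r\le\min\{\epsilon,\alpha^2,r_0\}$ and $\delta\le1/(100m)$. Every $r$-accurate scheme that is $(\epsilon,\delta)$-private at radius $\alpha$ has
\[
m\ge c\,\epsilon^{-2}\kappa^2\log(1/r).
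\]
\end{thm}

The messages in this theorem may have any length. For interactive sensors we bound the total length instead. In a \emph{blackboard protocol}, sensors write bits in public. The public coins and the bits written so far determine who writes next. That sensor may also use its own position, reading and private coins. The analyst writes nothing, and sees the board and all the positions.

\begin{thm}\label{thm:comm}
Let $m\le r^{-5}$. Every $r$-accurate blackboard protocol, private or not, writes at least $c\kappa^2\log(1/r)$ bits in the worst case.
\end{thm}

This is tight once $m\ge C\kappa^2\log(1/r)$: apply Theorem~\ref{thm:upper} with $\epsilon=1$ to an evenly spread subset of the sensors.

Both proofs use a placement in which the $s_i$ are independent and uniform on the $I_i$. They do not cover a scheme tailored to one exactly known placement, and we leave that case open. We also do not know whether Theorem~\ref{thm:lower} extends to interactive schemes with long messages.

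The idea is to hide many well separated sources in the distant digits of the readings, and then to add a random polynomial mask. The mask barely moves the source, but it is much larger than the differences between the hidden readings. We show that, after averaging over the mask, the law of the messages is very nearly a low-degree polynomial in the hidden source. Such a polynomial has too few coefficients to tell all the sources apart.

\subsection{The Hard Sources}

Put
\[
h=10^8r,\qquad D=\big\lfloor\min\{k,1/h\}/150\big\rfloor,\qquad K=150D .
\]
If $D<100$, then $k<15000$, and we treat this case separately at the end of each proof. Until then, assume $D\ge100$. Then $D\ge c\kappa$, $K\le k$ and $Kh\le1$.

We identify $u\in\mathbb C^K$ with the measure that gives weight $u_j$ to $jh$, for $0\le j<K$. Let $f_0$ be the uniform probability vector. By \eqref{eq:factor},
\[
y_u(s)=g(s)\,P_u(e^{hs/2T}),\qquad P_u(\zeta)=\sum_ju_jw(jh)\zeta^j .
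\]
Let $\mathcal E$ be the space of real $u$ such that $\sum_ju_j=0$ and $(\zeta-1)^{K/2}$ divides $P_u$.

\begin{lem}\label{lem:signal}
Every $u$ in the complex span of $\mathcal E$ satisfies $|y_u|\le h^{K/3}\|u\|_1$ on $[0,1]$. There is a set $\mathcal U\subset\mathcal E$ with more than $4^K$ elements such that, for distinct $u,u'\in\mathcal U$,
\[
\|u\|_\infty\le\frac1{2K},\qquad \EMD(f_0+u,f_0)\le\frac h4,\qquad \EMD(f_0+u,f_0+u')\ge4r .
\]
\end{lem}

\begin{proof}
On the circle $|\zeta-1|=1$ we have $|P_u|\le2^K\|u\|_1$. The maximum principle gives $|P_u(\zeta)|\le2^K\|u\|_1|\zeta-1|^{K/2}$ inside it. For $s\in[0,1]$ we have $|e^{hs/2T}-1|\le Ch$. The first claim follows because $h$ is small.

Represent $u\in\mathcal E$ by its vector $U\in\R^{K-1}$ of partial sums. These vectors form a subspace of dimension $d\ge K/2-1\ge K/3$. We use Vaaler's theorem \cite{V}: every section of a centred unit cube by a linear subspace has volume at least one in that subspace. With $a=1/(4K)$, the section of $[-a,a]^{K-1}$ by our subspace therefore has volume at least $(2a)^d$.

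Take a maximal subset of the section with Euclidean distances at least $10^{-3}a\sqrt d$. Balls of this radius around its points cover the section, and each has volume at most $(\sqrt{2\pi e}\,10^{-3}a)^d\le(a/200)^d$. So the subset has at least $400^d>4^K$ points. Let $\mathcal U$ be the corresponding subset of $\mathcal E$. Then $|u_j|\le2a$ and $\EMD(f_0+u,f_0)=h\|U\|_1\le h/4$. Finally,
\[
\EMD(f_0+u,f_0+u')=h\|U-U'\|_1\ge\frac{h\|U-U'\|_2^2}{2a}\ge\frac{10^{-6}h}{24}\ge4r.\qedhere
\]
\end{proof}

Two of these sources already defeat Gaussian noise.

\begin{prop}\label{prop:gauss}
If each sensor adds independent $N(0,\sigma^2)$ noise to its reading, then $r$-accuracy requires $m\ge c\sigma^2r^{-c\kappa}$, even for a fixed placement.
\end{prop}

\begin{proof}
For distinct $u,u'\in\mathcal U$, the laws of the messages under $f_0+u$ and $f_0+u'$ have Kullback--Leibler divergence at most $mh^{2K/3}/(2\sigma^2)$. By Pinsker's inequality, accuracy requires this to be at least a constant. If $k<15000$, use two point masses at distance $3r$ instead.
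\end{proof}

We now construct the mask. Let $t(s)=(e^{hs/2T}-1)/h$. For a polynomial $p$ of degree at most $4D$, write $y_p(s)=g(s)p(t(s))$, and let $\|p\|$ be the Euclidean norm of its coefficients. Expanding $p((\zeta-1)/h)$ in powers of $\zeta$ shows that $y_p$ is the reading of a vector $\nu_p\in\R^K$ with
\[
\|\nu_p\|_1\le e^{1/4T}(2/h)^{4D}\sqrt{4D+1}\,\|p\|\le h^{-8D}\|p\| .
\]
The total mass of $\nu_p$ is $\Lambda(p)=\int_\R y_p$. Let $\mathcal P$ be the space of such polynomials with $\Lambda(p)=0$. The \emph{mask} is a centred Gaussian $p\in\mathcal P$ with covariance $\rho^2I$, where $\rho=h^{12D}$.

By Markov's inequality, $\|\nu_p\|_1\le h^2$ with probability at least $0.99$. On this event, $f_0+u+\nu_p$ is a source for every $u\in\mathcal U$, because $h^2\le1/(2K)$. It lies within $h$ of $f_0$ and within $h^2\le r/2$ of $f_0+u$. Any estimate within $r$ of it therefore identifies $u$.

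\subsection{A Linear Relation Among the Laws of the Messages}

The following proposition is the core of the argument. Its proof is in the Appendix.

\begin{prop}\label{prop:key}
Suppose $2m\le h^{-6}$. There are real numbers $(\beta_u)_{u\in\mathcal U}$ with $\sum_u|\beta_u|=1$ and the following property.

For each $i$, let $Q_i$ be the law of a pair $v_i=(s_i,z_i)$ with $s_i$ uniform on $I_i$. Let $\psi_i(v_i,y)$ be a measurable real function such that
\[
|\psi_i|\le\epsilon_i\le3,\qquad \E[\psi_i(v_i,y)\mid s_i]=0\quad\text{for every }y\in\R .
\]
Put $Q=\bigotimes_iQ_i$, $M=\sum_i\epsilon_i^2$ and
\[
F_u(v)=\E_p\prod_{i=1}^m\Big(1+\psi_i\big(v_i,\;y_{f_0+u}(s_i)+y_p(s_i)\big)\Big).
\]
Then $\big\|\sum_u\beta_uF_u\big\|_{L^2(Q)}\le e^{2M}h^{D^2/16}$.
\end{prop}

To apply it, let $(P_u)_{u\in\mathcal U}$ be probability laws, and suppose an estimator $\hat u$ equals $u$ with probability at least $3/4$ under each $P_u$. Testing against the sign of $\beta_{\hat u}$ gives
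\begin{equation}\label{eq:test}
\Big\|\sum_u\beta_uP_u\Big\|_1\ge\sum_u|\beta_u|\Big(\frac34-\frac14\Big)=\frac12 .
\end{equation}
With public coins, the left side is an average over their values. The $\beta_u$ do not depend on the coins, so it suffices to bound the left side for each value.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\epsilon\ge r$, we may assume $m\le r^{-5}$. Then $2m\le h^{-6}$. Also $h\le\sqrt r\le\alpha$.

We first remove $\delta$ by a standard clipping argument (compare \cite{BNS}). Let $Q_{i,s}$ be the law of $\mathcal A_i(s,y_{f_0}(s))$. Suppose $y$ is the reading at $s$ of a source on our $K$ points within $\alpha$ of $f_0$. Take the density, with respect to $Q_{i,s}$, of the absolutely continuous part of the law of $\mathcal A_i(s,y)$. Clip it to $[e^{-\epsilon},e^\epsilon]$, subtract the mean of the result, and call this $\psi_i((s,\cdot),y)$. For all other $y$, put $\psi_i=0$.

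By privacy, the clipping removes mass at most $\delta$ and adds mass at most $\delta$. Hence $(1+\psi_i)Q_{i,s}$ is a probability measure within total variation $2\delta$ of the true law. Moreover $|\psi_i|\le e^\epsilon-e^{-\epsilon}\le3\epsilon$.

Let $Q_i$ be the law of $(s_i,z_i)$ with $s_i$ uniform and $z_i\sim Q_{i,s_i}$. Under $P_u=F_uQ$, the recovery algorithm identifies $u$ with probability at least $0.99(0.9-2m\delta)>3/4$. Proposition~\ref{prop:key} and \eqref{eq:test} give
\[
e^{18m\epsilon^2}h^{D^2/16}\ge\frac12 ,
\]
so $m\epsilon^2\ge cD^2\log(1/h)\ge c\kappa^2\log(1/r)$.

If $k<15000$, use the $N=\lfloor r^{-1/2}/3\rfloor$ point masses at $0,3r,6r,\dots$. They lie within $\alpha$ of the first one, which we take as the reference. After the same clipping, each likelihood ratio has second moment at most $e^{9m\epsilon^2}$ under $Q$. By the Cauchy--Schwarz inequality, the average probability of identifying the point is at most $e^{9m\epsilon^2/2}/\sqrt N$. It must be at least $0.88$, so $m\epsilon^2\ge c\log(1/r)$.
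\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Suppose the protocol writes at most $B$ bits. Extend its rules arbitrarily to all real readings, and fix the public coins. There are at most $2^B$ transcripts. Given the positions and readings, a fixed transcript has probability $\prod_{i\in V}q_i(s_i,y_i)$, where $0\le q_i\le1$ and $V$ is the set of at most $B$ sensors that write in it.

Let the $z_i$ be uniform signs. Put $\psi_i=z_i(2q_i-1)$ for $i\in V$ and $\psi_i=0$ otherwise, so that $M\le B$. The event that $z_i=1$ for all $i\in V$ has probability $2^{-|V|}$, and on it $F_u=2^{|V|}\E_p\prod_{i\in V} q_i$. Hence Proposition~\ref{prop:key} gives
\[
\E_s\Big|\sum_u\beta_u\,\E_p\prod_{i\in V}q_i\big(s_i,y_{f_0+u}(s_i)+y_p(s_i)\big)\Big|
\le\Big\|\sum_u\beta_uF_u\Big\|_{L^1(Q)}\le e^{2B}h^{D^2/16}.
\]
Summing over the transcripts and using \eqref{eq:test}, we obtain $2^Be^{2B}h^{D^2/16}\ge1/2$. This is the claimed bound.

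If $k<15000$, use $N=\lfloor1/(3r)\rfloor$ point masses spaced $3r$ apart. The average probability of identifying one of them from $B$ bits is at most $2^B/N$, so $B\ge c\log(1/r)$.
\end{proof}

\section{Appendix}

We prove Proposition~\ref{prop:key}. Recall that $100\le D\le1/h$, that $K=150D$, and that $h$ is below a constant depending only on $T$. Points in different intervals $I_i$ are at distance at least $1/(2m)\ge h^6$.

The first lemma says that the mask can change one reading while leaving several others fixed.

\begin{lem}\label{lem:interp}
Let $\xi_1,\dots,\xi_n\in[0,1]$, where $n\le2D$ and $\xi_l\ne\xi_1$ for $l>1$. There is a $p\in\mathcal P$ with $y_p(\xi_1)=1$, with $y_p(\xi_l)=0$ for $l>1$, and with
\[
\|p\|\le h^{-2D}\prod_{l>1}|\xi_1-\xi_l|^{-1}.
\]
\end{lem}

\begin{proof}
Write $t_l=t(\xi_l)$ and $\Gamma=\prod_{l>1}|\xi_1-\xi_l|^{-1}$. We have $0\le t\le C$ on $[0,1]$ and $t'\ge1/(2T)$ on $[0,\infty)$. Put
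\[
\ell(x)=\frac1{g(\xi_1)}\prod_{l>1}\frac{x-t_l}{t_1-t_l},\qquad N(x)=\prod_{l=1}^n(x-t_l),\qquad p=\ell-\frac{\Lambda(\ell)}{\Lambda(N^2)}N^2 .
\]
The absolute sums of the coefficients of $\ell$ and $N^2$ are at most $C^D\Gamma$ and $C^D$. The integrand defining $\Lambda(N^2)$ is nonnegative, and its part over $s\in[2,3]$ gives $\Lambda(N^2)\ge C^{-D}$. Thus $p$ is well defined, lies in $\mathcal P$ and takes the required values.

For $j\le2D$ we have $jh\le1$, and so $|t(s)|^j\le(|s|/2T)^je^{|s|/2T}$ on $\R$. Gaussian moment bounds give $\int g|t|^j\le(CD)^D$. Hence $|\Lambda(\ell)|\le(CD)^D\Gamma$, and $\|p\|\le(CD)^D\Gamma\le h^{-2D}\Gamma$.
\end{proof}

Next we split each $\psi_i$ into a smooth part and a rough part. Let $\gamma_\lambda$ be the density of $N(0,\lambda^2)$. Convolving in the variable $y$, put
\[
\lambda=h^{29D},\qquad a_i=\psi_i*\gamma_\lambda,\qquad b_i=\psi_i-a_i .
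\]
For real $y$ we have $|a_i|\le\epsilon_i$ and $|b_i|\le6$. The function $a_i$ is entire in $y$, with
\begin{equation}\label{eq:strip}
|a_i(v_i,y)|\le\epsilon_i\,e^{(\operatorname{Im}y)^2/2\lambda^2},\qquad \E[a_i(v_i,y)\mid s_i]=0\qquad(y\in\mathbb C).
\end{equation}

Expand $\prod_i(1+a_i+b_i)$ according to the set of factors $b_i$. Group the sets of size at least $D$ by their first $D$ elements. This gives
\begin{equation}\label{eq:expand}
F_u=\sum_{S\subset[m],\ |S|\le D}G_S(u),\qquad G_S(u)=\E_p\prod_{i\in S}b_i\prod_{i\notin S}(1+d_i).
\end{equation}
Here $d_i=\psi_i$ if $|S|=D$ and $i>\max S$, and $d_i=a_i$ otherwise. The $i$th factor is evaluated at $(v_i,Y_p(s_i))$, where $Y_p=y_{f_0+u}+y_p$.

Terms with $D$ rough factors are negligible, because the mask randomises these factors almost independently.

\begin{lem}\label{lem:rough}
If $|S|=D$ and $u\in\mathcal U$, then $\|G_S(u)\|_{L^2(Q)}\le e^{M/2}h^{D^2/8}$.
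\end{lem}

\begin{proof}
Let $p'$ be an independent copy of the mask. For $i\in S$ put
\[
X_i=\E_{v_i}\big[b_i(v_i,Y_p(s_i))\,b_i(v_i,Y_{p'}(s_i))\big].
\]
Square $G_S(u)$ and integrate against the product measure $Q$. Since $d_i$ is centred given $s_i$, each $i\notin S$ contributes a factor of absolute value at most $1+\epsilon_i^2$. Thus
\begin{equation}\label{eq:square}
\|G_S(u)\|_2^2\le e^M\,\E_{p,p'}\prod_{i\in S}|X_i|\le e^M\Big(\E_{p,p'}\prod_{i\in S}X_i^2\Big)^{1/2}.
\end{equation}
Write $X_i^2$ using two independent copies $v_i,\tilde v_i$, with positions $s_i,\tilde s_i$. Bounding the $2D$ factors that involve $p'$ by $6$ each, we get
\begin{equation}\label{eq:double}
\E_{p,p'}\prod_{i\in S}X_i^2\le6^{2D}\,\E_{v,\tilde v}\Big|\E_p\prod_{i\in S}b_i(v_i,Y_p(s_i))\,b_i(\tilde v_i,Y_p(\tilde s_i))\Big| .
\end{equation}

Call $i\in S$ \emph{good} if $|s_i-\tilde s_i|\ge h^D$. These events are independent, and each fails with probability at most $4mh^D\le2h^{D-6}$. Fix $v$ and $\tilde v$. For each good $i$, Lemma~\ref{lem:interp} gives $p_i\in\mathcal P$ whose reading is $1$ at $s_i$ and $0$ at the other $2D-1$ positions. It satisfies
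\[
\|p_i\|\le h^{-2D}\,h^{-6(2D-2)}\,h^{-D}\le h^{-15D}.
\]

Put $\eta=h^{28D}$. Then $\eta^2\sum_i\|p_i\|^2\le Dh^{26D}\le\rho^2$, so $\rho^2I-\eta^2\sum_ip_ip_i^{\mathsf T}$ is positive semidefinite on $\mathcal P$. The mask can therefore be written as
\[
p=\bar p+\eta\sum_{i\text{ good}}Z_ip_i,
\]
where the $Z_i$ are standard Gaussians, independent of one another and of $\bar p$.

Given $\bar p$, the variable $Z_i$ affects only the factor $b_i(v_i,Y_p(s_i))$. Averaging over $Z_i$ convolves that factor with $\gamma_\eta$, and
\[
|b_i*\gamma_\eta|\le3\,\big\|\gamma_\eta-\gamma_{\sqrt{\eta^2+\lambda^2}}\big\|_1\le3\lambda^2/\eta^2=3h^{2D}.
\]
The second inequality holds because the derivative of $\gamma_{\sqrt x}$ with respect to the variance $x$ has $L^1$ norm at most $1/x$.

So the absolute value in \eqref{eq:double} is at most $6^{2D}$ times a factor $h^{2D}$ for each good index. Averaging over the positions bounds \eqref{eq:double} by
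\[
6^{4D}\big(h^{2D}+2h^{D-6}\big)^D\le h^{D^2/2}.
\]
Substituting in \eqref{eq:square} proves the lemma.
\end{proof}

In a term with fewer rough factors, a shift of the mask removes the dependence on $u$ from all of them. What remains is analytic in $u$ on a very large ball.

\begin{lem}\label{lem:smooth}
If $|S|<D$, there is a polynomial $\Pi_S$ on $\mathcal E$, of degree at most $K$ and with coefficients in $L^2(Q)$, such that
\[
\|G_S(u)-\Pi_S(u)\|_{L^2(Q)}\le e^{2M}h^{D^2/8}\qquad(u\in\mathcal U).
\]
\end{lem}

\begin{proof}
Fix $(v_i)_{i\in S}$. For $i\in S$, Lemma~\ref{lem:interp} gives $p_i\in\mathcal P$ whose reading is $1$ at $s_i$ and $0$ at the other positions indexed by $S$, with $\|p_i\|\le h^{-8D}$. Put
\[
q_u=\sum_{i\in S}y_u(s_i)\,p_i,\qquad e_u=y_u-y_{q_u}.
\]
Both are linear in $u$, and $e_u(s_i)=0$ for $i\in S$. Write $Y^0_p=y_{f_0}+y_p$. Shifting the Gaussian $p$ by $q_u$ gives, for real $u$,
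\begin{equation}\label{eq:shift}
G_S(u)=\E_p\Big[\exp\Big(\frac{p\cdot q_u}{\rho^2}-\frac{q_u\cdot q_u}{2\rho^2}\Big)\prod_{i\in S}b_i\big(v_i,Y_p^0(s_i)\big)\prod_{i\notin S}\Big(1+a_i\big(v_i,Y_p^0(s_i)+e_u(s_i)\big)\Big)\Big].
\end{equation}
We extend the dot product bilinearly to complex vectors. By \eqref{eq:strip} and dominated convergence, for each $v$ the right side is an entire function on the complex span of $\mathcal E$.

Let $u$ be complex with $\|u\|_1\le h^{-D}$. Lemma~\ref{lem:signal} gives $|y_u|\le h^{49D}$ on $[0,1]$. Therefore
\[
\|q_u\|\le Dh^{41D}\le\rho,\qquad |e_u|\le h^{49D}+C^D\|q_u\|\le\lambda\quad\text{on }[0,1].
\]
The absolute value of the exponential in \eqref{eq:shift} has mean $\exp(\|\operatorname{Im}q_u\|^2/2\rho^2)\le2$.

Now fix $p$ as well. The factors with $i\notin S$ are then independent under $Q$. By \eqref{eq:strip}, each has mean square at most $1+e\,\epsilon_i^2$. Minkowski's inequality in $p$, followed by integration over $(v_i)_{i\in S}$, gives
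\[
\|G_S(u)\|_{L^2(Q)}\le2\cdot6^De^{2M}\qquad(\|u\|_1\le h^{-D}).
\]

Let $\Pi_S$ be the Taylor polynomial of $G_S$ of degree $K$ at $0$. Every $u\in\mathcal U$ has $\|u\|_1\le1/2$. Apply Cauchy's formula to $\zeta\mapsto G_S(\zeta u)$ on the circle $|\zeta|=h^{-D}$. The homogeneous term of degree $j$ has $L^2(Q)$ norm at most $2\cdot6^De^{2M}h^{Dj}$. The sum of these bounds over $j>K$ is less than $e^{2M}h^{D^2/8}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The polynomials of degree at most $K$ on $\mathcal E$ form a space of dimension at most $\binom{2K}K\le4^K<|\mathcal U|$. So there are real numbers $\beta_u$, with $\sum_u|\beta_u|=1$, such that $\sum_u\beta_u\Pi(u)=0$ for every such polynomial $\Pi$. They depend only on $\mathcal U$.

By Lemmas \ref{lem:rough} and \ref{lem:smooth}, every set $S$ in \eqref{eq:expand} satisfies
\[
\Big\|\sum_u\beta_uG_S(u)\Big\|_{L^2(Q)}\le e^{2M}h^{D^2/8}.
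\]
There are at most $(m+1)^D\le h^{-6D}$ such sets. Since $D\ge100$, the total is at most $e^{2M}h^{D^2/8-6D}\le e^{2M}h^{D^2/16}$.
\end{proof}

\end{document}
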